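# Sharp Limits for Estimating the Overall Rate Ratio in Distributed Lag Non-Linear Models with Gaussian Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed lag non-linear models (DLNMs) are often summarized by the overall rate ratio, which compares two sustained levels of exposure. Pan, Shin, McGee and Stringer (2025) found empirically that an adaptive cumulative exposure model estimates it more precisely than a model with one response function per lag. We determine the order of this gain for a weakly dependent Gaussian exposure with known law and negative binomial counts without covariates. Both models are sums of $M$ functions of weighted exposures. Suppose these functions have $\beta\ge2$ derivatives and are constant outside a fixed range, and the weights have bounded total variation and satisfy an entropy condition. For a fixed lag window and sufficiently many days $N$, the minimax squared error then has order $(M/N)^{2\beta/(2\beta+1)}$, with constants independent of $M$. The weights may be unknown and need not be separated or identifiable. The proof rests on a sharp stability inequality for sums of ridge functions. We also show that a continuum of lag-specific terms has a slower polynomial rate under Matérn-type exposure. For Ornstein–Uhlenbeck exposure, long windows reverse the comparison: the cumulative exposure model needs exponentially many days, while the lag-specific model needs polynomially many.

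## 1 Introduction

Studies of air pollution and health commonly report how the event rate changes when exposure is held at one level rather than another throughout a lag window. This overall rate ratio is a standard summary of a DLNM (Gasparrini, 2014), and is also the primary estimand of recent neural versions (Helmersson et al., 2026). It concerns constant exposure histories, which are essentially never observed. Its precision therefore depends on how the model connects those histories to the data.

Two classes of model make this connection differently. The distributed response function DLNM (DRF-DLNM; Gasparrini, 2014) adds a separate function of exposure at each lag. The adaptive cumulative exposure DLNM (ACE-DLNM; Wilson et al., 2022) applies one function to a weighted exposure with unknown weights. Pan et al. (2025) extended the latter to counts, and Pan et al. (2026) to several pollutants.

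In their Hamilton analysis, Pan et al. (2025) obtained a narrower interval for the overall rate ratio from the ACE-DLNM. Their theory does not quantify this gain. It concerns identifiability and requires a non-constant response function, a condition that is in doubt in their Vancouver analysis.

Existing rate theory mostly treats other targets. One-dimensional rates are known for the regression function in additive, projection pursuit and single-index models (Stone, 1985; Chen, 1991; Gaïffas and Lecué, 2007). Goldenshluger and Lepski (2009) treat unknown structure under $L_p$ losses, and Ferrere et al. (2026) treat additive models under unknown dependent designs. For functional covariates, Chen et al. (2011) and Wang and Ruppert (2015) study prediction, and Balasubramanian et al. (2022) study the index.

For known coordinates with a positive joint density, the oracle theory of additive models (Mammen et al., 1999) suggests a variance proportional to the number of terms. That theory works by separating the terms, which can be impossible when the weights are unknown, nearly equal or linearly dependent. We know of no earlier result giving the sharp dependence on the number of terms in this setting.

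Under the conditions of Sections 2 and 3, we obtain four results.

1. The squared size of the overall curve is at most of order $M$ times that of the log-mean, where $M$ is the number of terms. This order is attained (Theorem 1).
2. For a fixed window and large $N$, the minimax risk has order $(M/N)^{2\beta/(2\beta+1)}$. The ACE-DLNM thus saves a factor of order $M$ in sample size over a DRF-DLNM with $M$ lags, and cannot save more (Theorem 2).
3. With continuous lags, a fixed lag basis and Matérn-type exposure, the DRF-DLNM has a strictly slower rate, which we determine (Theorem 3).
4. With Ornstein–Uhlenbeck exposure and a growing window, the ACE-DLNM can require exponentially more data than the DRF-DLNM (Proposition 1).

## 2 Sums of Cumulative Exposure Terms

Let $X$ be a centred, continuous exposure process. Write $X_t=X(t-\cdot)\in C[0,L]$ for its history on day $t$. A *weight* is a signed measure $w$ on $[0,L]$ with total mass one and total variation at most a fixed $V\ge1$. Every probability measure is a weight. Put $\langle w,\mathbf x\rangle=\int \mathbf x(l)\,w(dl)$.

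We observe $(X_t,Y_t)$ for $t=1,\dots,N$. Given $X$, the counts are independent and negative binomial, with fixed dispersion $\theta$ and means

$$
\log\mu_t=F(X_t),\qquad F(\mathbf x)=\sum_{j=1}^M f_j(\langle w_j,\mathbf x\rangle). \tag{1}
$$

The intercept is absorbed into $F$. Let $\mathbf 1$ be the constant history. The *overall curve* is

$$
\Psi_F(x)=F(x\mathbf 1)=\sum_{j=1}^M f_j(x),
$$

and the overall rate ratio between levels $x$ and $x'$ is $\exp\{\Psi_F(x)-\Psi_F(x')\}$. We consider levels in a fixed range $[-A,A]$ and write $\|F\|^2=\mathrm E F(X_1)^2$.

### 2.1 Relation to GAM, ACE-DLNM and DRF-DLNM

With $M=1$ and a known weight, (1) is a generalized additive model (GAM) for a fixed cumulative exposure. With $M=1$ and an unknown weight, it is the ACE-DLNM. Pan et al. (2025) impose $\int w^2=1$ and $\int w>0$. Dividing their weight by its integral and rescaling the argument of $f$ gives our normalization without changing $F$ or $\Psi_F$. The bound $V$ limits cancellation between positive and negative lag weights.

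When $w_1,\dots,w_M$ are point masses at $M$ lags, (1) is the DRF-DLNM with an unrestricted function at each lag. Other choices give, for example, a same-day term together with a cumulative term.

### 2.2 Exposure Process

We assume the following Conditions.

**(a)** The histories $X_1,X_2,\dots$ are jointly centred Gaussian and identically distributed.

**(b)** There is $p\ge1$ such that, for all $N$ and all finite signed measures $m_t$ on $[0,L]$,

$$
\mathrm{Var}\sum_{t=1}^N\langle m_t,X_t\rangle\le p\sum_{t=1}^N\mathrm{Var}\langle m_t,X_t\rangle .
$$

**(c)** The quantity $\sigma_*^2=\inf\{\mathrm{Var}\langle m,X_1\rangle: m([0,L])=1\}$ is positive.

Condition (b) expresses weak dependence. Condition (c) says that averaging over the window cannot remove all variation in exposure.

We call $X$ *Matérn-type* of order $\nu>0$ if it is stationary Gaussian with unit variance and spectral density $\mathfrak s(\xi)\asymp(1+\xi^2)^{-\nu-1/2}$. Such processes satisfy the Conditions. So does the cardinal cubic spline interpolant of a stationary Gaussian daily series whose spectral density is bounded above and away from zero. Both facts are checked in Web Appendix A.

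### 2.3 Stability without Identifiability

The terms in (1) can be large while their sum is small, so $\|F\|$ does not control them individually. It does control the overall curve.

**Theorem 1.** *Assume Conditions (a) and (c). There are constants $c_0,C_0>0$ and a compact subset $\mathcal K$ of the support of $X_1$, depending only on $A$, $V$ and the law of $X_1$, with the following properties.*

*(i) For every $M$, all weights $w_j$, and all continuous $f_j$ that are affine on each of $(-\infty,-A]$ and $[A,\infty)$,*

$$
\int_{-A}^A\Psi_F(x)^2\,dx\le C_0M\,\mathrm E\big[F(X_1)^2\,1\{X_1\in\mathcal K\}\big]. \tag{2}
$$

*(ii) For any $M$ weights whose cumulative exposures $\langle w_j,X_1\rangle$ are distinct in $L^2$, some such $F$ satisfies $\int_{-A}^A\Psi_F^2\ge c_0M\|F\|^2>0$.*

The proof is in Web Appendices B and C. Part (i) needs no bound on the size or derivatives of the $f_j$, and no separation of the weights. Natural cubic splines with knots in $[-A,A]$ satisfy its tail condition.

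The difference between an ACE-DLNM and a DRF-DLNM with $M$ lags has $M+1$ terms. If their log-means differ by $\epsilon$ in $\|\cdot\|$, their overall curves therefore differ by at most $\{C_0(M+1)\}^{1/2}\epsilon$ in $L^2[-A,A]$.

## 3 Estimation

### 3.1 Minimax Risk

Fix an integer $\beta\ge2$ and a constant $B>0$. The usual curvature penalty corresponds to $\beta=2$. From now on, each response function is constant on each side of $[-A,A]$ and has a weak derivative of order $\beta$ on $\mathbb R$. Put

$$
\|f\|_\beta=\|f\|_\infty+\|f^{(\beta)}\|_{L^2(\mathbb R)}.
$$

For a set $\mathcal W$ of weights, let $\mathcal F_M(\mathcal W)$ consist of the functions (1) with $w_j\in\mathcal W$ and $\sum_j\|f_j\|_\beta\le B$. The set of possible overall curves is the same for every $M$ and $\mathcal W$, so the models are compared on the same targets. We add one Condition.

**(d)** In the pseudometric $\{\mathrm{Var}\langle w-w',X_1\rangle\}^{1/2}$, the logarithm of the $\epsilon$-covering number of $\mathcal W$ is $o(\epsilon^{-1/\beta})$ as $\epsilon\to0$.

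This holds for finite sets and for weights in a fixed spline space. It also holds for weight densities in a Sobolev ball of order greater than $\beta$.

The minimax risk over a class $\mathcal F$ is

$$
\mathcal R_N(\mathcal F)=\inf_{\widehat\Psi}\sup_{F\in\mathcal F}\mathrm E_F\min_{c\in\mathbb R}\int_{-A}^A(\widehat\Psi-\Psi_F-c)^2 .
$$

The loss equals $A$ times the squared error of the log overall rate ratio, averaged uniformly over pairs of levels. Estimators may use the exposure law.

**Theorem 2.** *Assume Conditions (a)–(c). There are $c,C>0$, depending only on $A,B,V,\beta,\theta$ and the law of the histories, for which the following holds. Let $M\ge1$, and let $\mathcal W$ satisfy (d) and contain $M$ weights with distinct cumulative exposures. Then*

$$
c\left(\frac MN\right)^{2\beta/(2\beta+1)}\le \mathcal R_N\{\mathcal F_M(\mathcal W)\}\le C\left(\frac MN\right)^{2\beta/(2\beta+1)}
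$$

*for all $N\ge N_0$. The threshold $N_0$ may also depend on $M$ and $\mathcal W$.*

The proof is in Web Appendices C and D. For $M=1$, the ACE-DLNM attains the rate of a GAM whose weight is known. This holds uniformly over a class containing flat and nearly flat response functions. To reach the same small risk, the DRF-DLNM needs of order $M$ times as many days.

### 3.2 A Three-Stage Estimator

Applying (2) to a fitted mean would pay for $M$ twice, once in the fit and once in the inequality. We avoid this by estimating linear functionals of the overall curve directly. Set

$$
J=\lceil (N/M)^{1/(2\beta+1)}\rceil,\qquad \delta=(J/N)^{1/2}.
$$

#### 3.2.1 Pilot Stage

Take a $\Lambda\delta$-net $\mathcal G\subset\mathcal F_M(\mathcal W)$ in $\|\cdot\|$. The constant $\Lambda$ is chosen large enough that $|\mathcal G|\le e^J$ for large $N$. Let $\widetilde F$ minimize $\sum_t\{Y_t-e^{G(X_t)}\}^2$ over $G\in\mathcal G$. For each $G\in\mathcal G$, define the working response

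$$
Y_t^G=G(X_t)+Y_te^{-G(X_t)}-1 .
$$

#### 3.2.2 Correction Stage

Let $\mathcal P$ be the polynomials of degree less than $J$, viewed in $L^2[-A,A]$. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathcal P$, with $|\mathcal U|\le5^J$.

Fix $b\in\mathcal U$ and a list $\mathbf v$ of $2M$ weights. The functions in Theorem 1(i) with these weights form a linear space. By (2) and the Riesz representation theorem, there is a function $\Gamma_{\mathbf v,b}$, vanishing outside $\mathcal K$, such that every $F$ in this space satisfies

$$
\mathrm E\{\Gamma_{\mathbf v,b}(X_1)F(X_1)\}=\int_{-A}^A\Psi_Fb,\qquad \|\Gamma_{\mathbf v,b}\|^2\le2C_0M. \tag{3}
$$

We estimate the expectation with the influence function $\varphi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012):

$$
\widehat a(\mathbf v,b)=\frac1{N\lambda}\sum_{t=1}^N\varphi\big\{\lambda\,\Gamma_{\mathbf v,b}(X_t)Y_t^{\widetilde F}\big\},\qquad \lambda=\delta/\sqrt M .
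$$

#### 3.2.3 Combination Stage

Let $\mathcal W_N$ be a smallest $\delta$-net of $\mathcal W$. Define

$$
\widehat a(b)=\min_{\mathbf w\in\mathcal W_N^M}\ \max_{\mathbf w'\in\mathcal W_N^M}\ \widehat a\{(\mathbf w,\mathbf w'),b\}. \tag{4}
$$

Choose $P\in\mathcal P$ to minimize $\max_{b\in\mathcal U}|\int Pb-\widehat a(b)|$. The estimator $\widehat\Psi$ is $P$ truncated to $[-B,B]$.

One row and one column of the array in (4) are accurate, and this is enough even though we do not know which they are. Pairwise constructions of this kind are due to Cai and Low (2004) and Juditsky and Nemirovski (2020); see also Goldenshluger and Lepski (2009). Theorem 1 supplies the variance bound needed for every pair.

## 4 Examples

Theorem 2 fixes the number of terms and the window before $N$ grows. The two examples below show what changes when either is relaxed.

### 4.1 Example A: Continuous Lags

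The ACE-DLNM integrates exposure over continuous lags. The corresponding DRF-DLNM is

$$
F(\mathbf x)=\frac1L\int_0^L\sum_{q=1}^d u_q(l)f_q\{\mathbf x(l)\}\,dl .
$$

Here $u_1,\dots,u_d$ is a fixed continuous lag basis, with $u_1\equiv1$ and $|u_q|\le1$. Let $\mathcal F_{\rm cont}$ be the class with $\sum_q\|f_q\|_\beta\le B$. The overall curve is again $\Psi_F(x)=F(x\mathbf 1)$.

**Theorem 3.** *Let $X$ be Matérn-type of order $\nu\ne1$, and put $\alpha=\min(\nu,1)$. For a fixed window and lag basis,*

$$
\mathcal R_N(\mathcal F_{\rm cont})\asymp N^{-2\beta/(2\beta+1+1/\alpha)} .
$$

The proof is in Web Appendices C and E. The lower bound already holds for $d=1$, where the lag shape is known. It therefore applies to every larger class of exposure-lag-response surfaces.

Rougher exposure gives a slower rate, because it averages out fine features of the response function within each window. For $\beta=2$, the risks have the following orders.

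| Model | Minimax risk |
|---|---|
| GAM or ACE-DLNM | $N^{-4/5}$ |
| DRF-DLNM with $M$ lags | $(M/N)^{4/5}$ |
| Continuous DRF-DLNM, $\nu>1$ | $N^{-2/3}$ |
| Continuous DRF-DLNM, $\nu=1/2$ | $N^{-4/7}$ |

### 4.2 Example B: Long Windows

Let $X$ be the Ornstein–Uhlenbeck process with covariance $e^{-|h|/\tau}$, and let $L$ be an integer. Let $\mathcal F_{\rm ACE}$ be the one-term class with the known uniform weight on $[0,L]$. Let $\mathcal F_{\rm DRF}$ be the $L$-term class with point masses at $0,\dots,L-1$.

**Proposition 1.** *There are $c,C>0$, independent of $L$ and $N$, such that*

$$
\mathcal R_N(\mathcal F_{\rm ACE})\ge c\quad\text{whenever }N\le\tfrac14e^{A^2L/(16\tau)},
$$

*while for all $N$,*

$$
\mathcal R_N(\mathcal F_{\rm DRF})\le CL^3N^{-2\beta/(2\beta+1)} .
$$

The proof is in Web Appendix E. With $N=L^4$ and $L\to\infty$, the overall curve can be estimated consistently in the DRF-DLNM but not in the ACE-DLNM. A long average rarely reaches a level that single days reach often.

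## 5 Discussion

Under our Conditions, the efficiency gain observed by Pan et al. (2025) has a definite asymptotic size. It is a factor of the order of the number of lags, and it survives when the weights are unidentifiable. Example B shows its limit. Before reporting an overall rate ratio at quantiles of daily exposure, an analyst should check that the mass-one cumulative exposure reaches those levels.

The results give orders rather than numerical efficiencies, and the constant in (2) can be large. They concern integrated error, so they do not establish the coverage of any pointwise interval. The estimators use the exposure law and exponentially large nets, and we have not shown that penalized likelihood attains the same dependence on $M$.

The lower bounds persist when covariate terms are added, since our model is then a submodel. Upper bounds with covariates, with non-Gaussian exposure, or with unrestricted continuous lag surfaces remain open.

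## References

Balasubramanian, K., Müller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2.

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen* 316.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48.

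Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Annals of Statistics* 39.

Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Annals of Statistics* 19.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

Edmunds, D. E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electronic Journal of Statistics* 1.

Gasparrini, A. (2014). Modeling exposure–lag–response associations with distributed lag non-linear models. *Statistics in Medicine* 33.

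Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields* 143.

Helmersson, C., Pandey, S., Olivetti, L. and Raffetti, E. (2026). Distributed lag neural additive models. arXiv:2609.07381.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference* 9.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* 27.

Pan, T., Shin, H. H., McGee, G. and Stringer, A. (2025). Estimating associations between cumulative exposure and health via generalized distributed lag non-linear models using penalized splines. arXiv:2505.15759.

Pan, T., Shin, H. H., Stringer, A. and McGee, G. (2026). A unified framework for multiple exposure distributed lag non-linear models for air pollution epidemiology. arXiv:2604.22692.

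Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics* 368.

Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statistica Sinica* 25.

Wilson, A., Hsu, H.-H. L., Chiu, Y.-H. M., Wright, R. O., Wright, R. J. and Coull, B. A. (2022). Kernel machine and distributed lag models for assessing windows of susceptibility to environmental mixtures in children's health studies. *Annals of Applied Statistics* 16.

# Appendix

We write $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$, and $H^a$ for the Sobolev space of order $a$ on $\mathbb R$. Constants $c,C$ may change between lines but never depend on $N$, $M$ or $\mathcal W$. A constant written $C_M$ may depend on $M$ and $\mathcal W$.

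## Web Appendix A: The Exposure Conditions

### A.1 Verification

Let $X$ be Matérn-type and put $a=\nu+1/2$. For a finite signed measure $m$ with compact support, $\mathrm{Var}\int X\,dm\asymp\|m\|_{H^{-a}}^2$. Let $\zeta_t$ be translates of one smooth, compactly supported function, with $\zeta_t=1$ on $[t-L,t]$.

If $m_t$ is supported on $[t-L,t]$, then $|m_t(\mathbb R)|\le\|\zeta_t\|_{H^a}\|m_t\|_{H^{-a}}$. This proves (c).

Next, $\sum_t\|\zeta_tg\|_{H^a}^2\le C\|g\|_{H^a}^2$, by the Leibniz rule for integer orders and by interpolation for the others. Hence

$$
\Big|\sum_t\int g\,dm_t\Big|=\Big|\sum_t\int\zeta_tg\,dm_t\Big|\le C\|g\|_{H^a}\Big(\sum_t\|m_t\|_{H^{-a}}^2\Big)^{1/2}.
$$

Duality gives (b).

For the spline interpolant, the B-spline coefficients form a stationary Gaussian sequence. Its spectral density is that of the daily series divided by $\{(2+\cos\xi)/3\}^2$. Its covariance matrices therefore have eigenvalues in some interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

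Each history involves at most $K=\lceil L\rceil+4$ coefficients, and each coefficient enters at most $K$ histories. Cauchy–Schwarz gives (b) with $p=K\lambda_+/\lambda_-$. Since the B-splines sum to one, it also gives $\sigma_*^2\ge\lambda_-/K$.

### A.2 Decoupling

**Lemma 1.** *Under (a) and (b), non-negative measurable functions $g_t$ satisfy*

$$
\mathrm E\prod_{t=1}^Ng_t(X_t)\le\prod_{t=1}^N\{\mathrm Eg_t(X_t)^p\}^{1/p}.
$$

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives this inequality for finite-dimensional, jointly centred Gaussian vectors whose joint covariance is at most $p$ times its block diagonal. Condition (b) gives that hypothesis for any finite set of lags.

For bounded $g_t$, condition $g_t(X_t)$ on the values of $X_t$ at the first $n$ points of a dense sequence of lags. Martingale convergence then gives the result. Monotone convergence removes boundedness. ∎

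If the $g_t$ depend only on a fixed finite set of lags, (b) is needed only for measures on that set.

## Web Appendix B: Proof of Theorem 1(i)

**Step 1: separating the level of a history.** Let $S$ be the element of least norm in the $L^2$ closure of the affine set $\{\langle m,X_1\rangle:m([0,L])=1\}$. Then $S\sim N(0,\sigma_*^2)$, and $S$ is orthogonal to $X_1(l)-S$ for every $l$. Thus

$$
X_1=S\mathbf 1+R,
$$

where $R$ is a continuous centred Gaussian process independent of $S$.

The support of $R$ is a closed linear subspace. Choose a compact subset $\mathcal K_0$ of it with $\Pr(R/\sqrt2\in\mathcal K_0)\ge1/2$. Let $R'$ and $R''$ be independent copies of $R/\sqrt2$, each conditioned to lie in $\mathcal K_0$, and put $\widetilde R=R'-R''$.

Without the conditioning, this difference would have the law of $R$. The law of $\widetilde R$ is therefore at most four times the law of $R$ restricted to $\mathcal K_0-\mathcal K_0$. It is also symmetric. Every weight satisfies

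$$
|\langle w,\widetilde R\rangle|\le\kappa:=2V\max_{\mathbf x\in\mathcal K_0}\|\mathbf x\|_\infty .
$$

Put $T=5A+\kappa$ and $\mathcal K=\{z\mathbf 1:|z|\le T\}+\mathcal K_0-\mathcal K_0$. This set is compact and lies in the support of $X_1$. The density of $S$ is bounded below on $[-T,T]$, so

$$
I:=\int_{-T}^T\mathrm EF(z\mathbf 1+\widetilde R)^2dz\le C\,\mathrm E\big[F(X_1)^21\{X_1\in\mathcal K\}\big]. \tag{S.1}
$$

**Step 2: removing the tails.** Define

$$
g_j(x)=f_j(x)-2f_j(x-2A)+f_j(x-4A),\qquad G(z)=\sum_jg_j(z+\langle w_j,\widetilde R\rangle).
$$

Each $g_j$ is supported on $[-A,5A]$, so $G$ is supported on $[-A-\kappa,5A+\kappa]$. On this interval, $G$ is a second difference of $z\mapsto F(z\mathbf 1+\widetilde R)$ at points of $[-T,T]$. Hence $\mathrm E\int G^2\le16I$.

**Step 3: trace and rank.** For each frequency $\omega$,

$$
\hat G(\omega)=\sum_{j=1}^M\hat g_j(\omega)\,e^{i\omega\langle w_j,R'\rangle}\,e^{-i\omega\langle w_j,R''\rangle}.
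$$

As a function of $(R',R'')$, this is the kernel of an operator on the $L^2$ space of the law of $R'$. The operator has rank at most $M$. Its trace is $\sum_j\hat g_j(\omega)$, and its squared Hilbert–Schmidt norm is $\mathrm E|\hat G(\omega)|^2$. Cauchy–Schwarz applied to its singular values gives

$$
\Big|\sum_j\hat g_j(\omega)\Big|^2\le M\,\mathrm E|\hat G(\omega)|^2 .
$$

This step is an instance of the Schur product inequality of Vybíral (2020). Related bounds for exponential sums in one variable are due to Borwein and Erdélyi (2000). By Plancherel's theorem,

$$
\int\Big(\sum_jg_j\Big)^2\le16MI. \tag{S.2}
$$

**Step 4: recovering the curve.** If $z\le-A-\kappa$, every argument $z+\langle w_j,\widetilde R\rangle$ lies in the left affine tail. Symmetry then gives $\mathrm EF(z\mathbf 1+\widetilde R)=\Psi_F(z)$. By Jensen's inequality, $\int_{-T}^{-A-\kappa}\Psi_F^2\le I$.

The curve $\Psi_F$ is affine on $(-\infty,-A]$, and all norms on the space of affine functions are equivalent. Thus $\int_{-5A}^{-A}\Psi_F^2\le CI$. For $|x|\le A$,

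$$
\Psi_F(x)=\sum_jg_j(x)+2\Psi_F(x-2A)-\Psi_F(x-4A),
$$

and the last two arguments lie in $[-5A,-A]$. Combining this identity with (S.1) and (S.2) proves (2). ∎

## Web Appendix C: Lower Bounds

### C.1 A Covariance Bound

**Lemma 2.** *Let $(Z,Z')$ be centred Gaussian, with correlation $\varrho$ and standard deviations $\sigma,\sigma'\ge\sigma_*$. For real, compactly supported $\psi\in H^1$,*

$$
|\mathrm E\psi(Z)\psi(Z')|\le\frac{1}{(2\pi)^{3/2}\sigma_*}\int|\hat\psi(\omega)|^2e^{-\sigma_*^2(1-\varrho^2)\omega^2/2}d\omega .
$$

*Proof.* Since $\hat\psi$ is integrable, Fourier inversion bounds the left side by

$$
(2\pi)^{-2}\iint|\hat\psi(\omega)||\hat\psi(\omega')|\,e^{-\mathrm{Var}(\omega Z-\omega'Z')/2}\,d\omega\,d\omega' .
$$

Bound the product of the two moduli by the average of their squares. For the term containing $|\hat\psi(\omega)|^2$, integrate over $\omega'$ using

$$
\mathrm{Var}(\omega Z-\omega'Z')=(\sigma'\omega'-\varrho\sigma\omega)^2+\sigma^2(1-\varrho^2)\omega^2 .
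$$

The other term is symmetric. ∎

In the setting of Theorem 3, let $r$ be the correlation function of $X$. Then $1-r(h)=\int(1-\cos h\xi)\,\mathfrak s(\xi)d\xi\asymp|h|^{2\alpha}$ for $|h|\le L$. On the same interval, $r$ is bounded away from $-1$.

Let $F_{u,\psi}(\mathbf x)=L^{-1}\int_0^Lu(l)\psi\{\mathbf x(l)\}dl$, where $|u|\le1$. Integrating Lemma 2 over pairs of lags gives

$$
\|F_{u,\psi}\|^2\le C\int|\hat\psi(\omega)|^2\int_0^Le^{-c\omega^2h^{2\alpha}}dh\,d\omega\le C\int\frac{|\hat\psi(\omega)|^2}{(1+|\omega|)^{1/\alpha}}d\omega . \tag{S.3}
$$

### C.2 Proof of Theorem 1(ii)

Fix a non-zero smooth function $\chi$, supported in $(-A,A)$, with integral zero. For $i=1,\dots,J$, put

$$
\chi_i(x)=\chi\{J(x-x_i)\},\qquad x_i=-A+(2i-1)A/J .
$$

These functions have disjoint supports in $[-A,A]$, and $|\hat\chi_i(\omega)|=J^{-1}|\hat\chi(\omega/J)|$. Define

$$
F_i(\mathbf x)=\frac1M\sum_{j=1}^M\chi_i(\langle w_j,\mathbf x\rangle),
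$$

so that $\Psi_{F_i}=\chi_i$.

Every cumulative exposure has covariance $\sigma_*^2$ with $S$. Distinct cumulative exposures are therefore not proportional, and their correlation has modulus less than one.

Apply Lemma 2 to the $M^2$ terms of $M^2\|F_i\|^2$. Each diagonal term is at most $C/J$. Each off-diagonal term is $o(1/J)$, uniformly in $i$, by dominated convergence. For all large $J$,

$$
\|F_i\|^2\le \frac{C}{MJ}. \tag{S.4}
$$

Since $\int\chi_i^2=J^{-1}\int\chi^2$, the assertion follows. ∎

### C.3 Lower Bounds in Theorems 2 and 3

For $\eta\in\{0,1\}^J$, let $F_\eta=\epsilon J^{-\beta}\sum_i\eta_iF_i$. Disjointness of the supports gives $\|\epsilon J^{-\beta}\sum_i\eta_i\chi_i\|_\beta\le C\epsilon$. Thus $F_\eta\in\mathcal F_M(\mathcal W)$ for a small constant $\epsilon$.

For log-means in $[-B,B]$, the Kullback–Leibler divergence between two negative binomial laws is at most $C$ times the squared difference of the log-means. The exposure law does not depend on $\eta$. Neighbouring vertices of the cube therefore have divergence at most

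$$
CN\epsilon^2J^{-2\beta}\max_i\|F_i\|^2. \tag{S.5}
$$

The $\chi_i$ are orthogonal to each other and to constants. By Bessel's inequality, the loss of any estimator is at least $c\epsilon^2J^{-2\beta-1}$ times the Hamming error of the induced estimate of $\eta$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that bounded divergences between neighbours force a maximal expected Hamming error of at least $cJ$. Whenever (S.5) is bounded, the risk is thus at least $cJ^{-2\beta}$.

For Theorem 2, take $J=\lceil(N/M)^{1/(2\beta+1)}\rceil$ and use (S.4).

For Theorem 3, use $F_i=F_{1,\chi_i}$ instead, so that $F_\eta\in\mathcal F_{\rm cont}$. Choose $\chi$ to be a derivative, of order at least $1/(2\alpha)$, of a smooth bump. Then $\int|\hat\chi|^2|\omega|^{-1/\alpha}d\omega<\infty$, and (S.3) gives $\|F_i\|^2\le CJ^{-1-1/\alpha}$. Take $J=\lceil N^{1/(2\beta+1+1/\alpha)}\rceil$. ∎

## Web Appendix D: Upper Bound in Theorem 2

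### D.1 Two Deviation Bounds

The first lemma adapts the usual argument for estimation over a finite class (compare Barron and Cover, 1991) to dependent histories.

**Lemma 3.** *Let $F$ and all members of a finite class $\mathcal G$ be bounded in absolute value by $B$. For $x>0$, the least squares estimator over $\mathcal G$ satisfies*

$$
\|\widetilde F-F\|^2\le C\Big\{\min_{G\in\mathcal G}\|G-F\|^2+\frac{p(\log|\mathcal G|+x)}N\Big\}
$$

*with probability at least $1-e^{-x}$. Here $C$ depends only on $B$ and $\theta$.*

*Proof.* Put $\Delta_G=e^G-e^F$ and $\varepsilon_t=Y_t-\mu_t$. The estimator minimizes

$$
\ell_G=\sum_t\{\Delta_G(X_t)^2-2\varepsilon_t\Delta_G(X_t)\}.
$$

The means are bounded, so $\mathrm E(e^{s\varepsilon_t}\mid X)\le e^{Cs^2}$ for all sufficiently small $|s|$. Choose $s=c/p$ with $c$ small. Then

$$
\mathrm E(e^{-s\ell_G}\mid X)\le\prod_te^{-s\Delta_G(X_t)^2/2},\qquad
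\mathrm E(e^{s\ell_G}\mid X)\le\prod_te^{3s\Delta_G(X_t)^2/2}.
$$

Apply Lemma 1, and use $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. This gives

$$
\mathrm Ee^{-s\ell_G}\le e^{-sN\|\Delta_G\|^2/4},\qquad \mathrm Ee^{s\ell_G}\le e^{3sN\|\Delta_G\|^2}.
$$

Summing the first bound over $\mathcal G$ shows that $\mathrm E\exp(sN\|\Delta_{\widetilde F}\|^2/4-s\ell_{\widetilde F})\le|\mathcal G|$. Since $\ell_{\widetilde F}\le\ell_G$ for every $G\in\mathcal G$, Cauchy–Schwarz yields

$$
\mathrm E\exp(sN\|\Delta_{\widetilde F}\|^2/8)\le|\mathcal G|^{1/2}\exp(3sN\|\Delta_G\|^2/2).
$$

Markov's inequality and $|\Delta_G|\asymp|G-F|$ complete the proof. ∎

**Lemma 4.** *Let $Q_t=q(X_t,Y_t)$ be square integrable, and let $\lambda,x>0$. With probability at least $1-2e^{-x}$,*

$$
\Big|\frac1{N\lambda}\sum_t\varphi(\lambda Q_t)-\mathrm EQ_1\Big|\le\frac\lambda2\mathrm EQ_1^2+\frac{px}{N\lambda}.
$$

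*Proof.* We have $e^{\pm\varphi(y)}\le1\pm y+y^2/2$. Condition on $X$, apply Lemma 1, and use the conditional Jensen inequality:

$$
\mathrm E\exp\Big\{\pm\frac1p\sum_t\varphi(\lambda Q_t)\Big\}\le\{\mathrm Ee^{\pm\varphi(\lambda Q_1)}\}^{N/p}\le\exp\Big\{\frac Np\Big(\pm\lambda\mathrm EQ_1+\frac{\lambda^2}2\mathrm EQ_1^2\Big)\Big\}.
$$

Now apply Markov's inequality for each sign. ∎

### D.2 Analysis of the Estimator

Fix $M$ and $\mathcal W$. All bounds below are uniform over $F\in\mathcal F_M(\mathcal W)$. For $N\ge M$, we have $M\delta^2\asymp J^{-2\beta}$ and $\delta^{-1/\beta}\le M^{1/(2\beta)}J$.

**Step 1: sizes of the nets.** The ball $\{\|f\|_\beta\le B\}$ has sup-norm $\epsilon$-entropy at most $C\epsilon^{-1/\beta}$ (Birman and Solomjak, 1967). Since $\beta\ge2$, we also have $\|f'\|_\infty\le C\|f\|_\beta$. Together with (d), these facts bound the $\epsilon$-entropy of $\mathcal F_M(\mathcal W)$ by $C_M\epsilon^{-1/\beta}$ for small $\epsilon$.

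The net $\mathcal G$ of Section 3.2.1 therefore exists for a sufficiently large $\Lambda$, which may depend on $M$ and $\mathcal W$. Condition (d) also gives $|\mathcal W_N|^{2M}\le e^J$ for large $N$.

**Step 2: the pilot remainder.** By Lemma 3, with probability at least $1-e^{-J}$,

$$
\|\widetilde F-F\|\le C_M\delta. \tag{S.6}
$$

A difference $D$ of two members of the class is Lipschitz on $C[0,L]$, with a fixed constant. If $|D(\mathbf x)|\ge\epsilon$ at some $\mathbf x\in\mathcal K$, then $|D|\ge\epsilon/2$ on the ball of radius $c\epsilon$ about $\mathbf x$. These balls have probability bounded away from zero, because $\mathcal K$ is a compact subset of the support of $X_1$.

It follows that $\sup_{\mathcal K}|D|\to0$ uniformly as $\|D\|\to0$. For large $N$, (S.6) thus implies

$$
\|(\widetilde F-F)^21_{\mathcal K}\|\le C_M\delta\,\sup_{\mathcal K}|\widetilde F-F|\le\delta. \tag{S.7}
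$$

The constant $C_M$ plays no further role.

**Step 3: sampling error.** For fixed $(G,\mathbf v,b)$, put $Q_t=\Gamma_{\mathbf v,b}(X_t)Y_t^G$. The conditional second moment of $Y_t^G$ is bounded, so (3) gives $\mathrm EQ_1^2\le CM$.

There are at most $e^{4J}$ triples in $\mathcal G\times\mathcal W_N^{2M}\times\mathcal U$. Apply Lemma 4 to each, with $x=5J$ and $\lambda=\delta/\sqrt M$. With probability at least $1-2e^{-J}$, every estimate is within $C\sqrt M\delta$ of the corresponding $\mathrm EQ_1$. This includes the triples with $G=\widetilde F$.

**Step 4: bias.** Replace the true weights by nearest points of $\mathcal W_N$, keeping the response functions. Call the resulting list $\mathbf w^\circ$ and the resulting function $F^\circ$. Then $\|F-F^\circ\|\le C\delta$. Since all weights have mass one, $\Psi_{F^\circ}=\Psi_F$. Moreover,

$$
|\mathrm E(Y_1^G\mid X_1)-F(X_1)|=\big|e^{F-G}-1-(F-G)\big|(X_1)\le C(F-G)^2(X_1).
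$$

Suppose $\mathbf v$ contains $\mathbf w^\circ$. Applying (3) to $F^\circ$ and using Cauchy–Schwarz gives

$$
\Big|\mathrm EQ_1-\int_{-A}^A\Psi_Fb\Big|\le C\sqrt M\,\big\{\delta+\|(F-G)^21_{\mathcal K}\|\big\}.
$$

Combine this with (S.7) and Step 3. With probability at least $1-3e^{-J}$,

$$
\Big|\widehat a(\mathbf v,b)-\int_{-A}^A\Psi_Fb\Big|\le e_N:=C\sqrt M\delta \tag{S.8}
$$

for all $b\in\mathcal U$ and all $\mathbf v\in\mathcal W_N^{2M}$ containing $\mathbf w^\circ$.

**Step 5: combination.** Work on the event (S.8). Taking $\mathbf w=\mathbf w^\circ$ in (4) gives $\widehat a(b)\le\int\Psi_Fb+e_N$. Taking $\mathbf w'=\mathbf w^\circ$ gives $\widehat a(b)\ge\int\Psi_Fb-e_N$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P$. The choice of $P$ gives $\max_{b\in\mathcal U}|\int(P-\Pi\Psi_F)b|\le2e_N$. Since $\mathcal U$ is a $1/2$-net,

$$
\|P-\Pi\Psi_F\|_{L^2[-A,A]}\le4e_N .
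$$

Jackson's inequality gives $\|\Psi_F-\Pi\Psi_F\|_{L^2[-A,A]}\le CJ^{-\beta}$. Truncation to $[-B,B]$ cannot increase the $L^2$ error, and it bounds the loss outside the event. The risk is therefore at most

$$
C(M\delta^2+J^{-2\beta}+e^{-J})\le C(M/N)^{2\beta/(2\beta+1)}. \qquad ∎
$$

## Web Appendix E: Proofs for the Examples

Let $Z$ be standard normal and let $h_k$ be the orthonormal Hermite polynomials. Jointly normal standard variables with correlation $\varrho$ satisfy $\mathrm Eh_k(Z)h_{k'}(Z')=\varrho^k1\{k=k'\}$.

### E.1 Upper Bound in Theorem 3

Put $J=N^{1/(2\beta+1+1/\alpha)}$ and $a=1/(2\alpha)$.

**Step 1: estimating the log-mean.** Subtract from each $f_q$ a constant and a multiple of one fixed smooth step function. The two coefficients are bounded. The remainder is supported on $[-A,A]$ and bounded in $H^\beta$.

Such remainders have $\epsilon$-entropy at most $C\epsilon^{-1/(\beta+a)}$ in $H^{-a}$ (Edmunds and Triebel, 1996, Section 3.3). By (S.3), $\mathcal F_{\rm cont}$ has a $J^{-\beta-a}$-net in $\|\cdot\|$ with log-cardinality at most $CJ$. Least squares over this net and Lemma 3 give

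$$
\mathrm E\|\widetilde F-F\|^2\le C(J^{-2\beta-2a}+J/N)\le CJ^{-2\beta-2a}. \tag{S.9}
$$

**Step 2: a bound for each Hermite degree.** We claim that every $\gamma\in L^2[0,L]$ and $k\ge0$ satisfy

$$
\Big(\int\gamma\Big)^2\le C(1+k)^a\iint\gamma(l)\gamma(l')r(l-l')^k\,dl\,dl' . \tag{S.10}
$$

The case $k=0$ is immediate. Otherwise write $k=2n+j$ with $j\in\{1,2\}$. Let $\Xi$ be a sum of $2n$ independent variables with density $\mathfrak s$. Since $1-r(h)\le C|h|^{2\alpha}$ near zero,

$$
\Pr(|\Xi|\le1)\ge\mathrm E(1-|\Xi|)_+=\int\frac{1-\cos h}{\pi h^2}\,r(h)^{2n}dh\ge c(1+n)^{-a}.
$$

The bounds on $\mathfrak s$ give $\mathfrak s^{*j}(\xi-\xi')\ge c\,\mathfrak s(\xi)$ for $|\xi'|\le1$ and $j=1,2$. Hence $\mathfrak s^{*k}\ge c(1+k)^{-a}\mathfrak s$.

The double integral in (S.10) equals $\int|\hat\gamma|^2\mathfrak s^{*k}$. It is therefore at least $c(1+k)^{-a}\mathrm{Var}\langle\gamma,X_1\rangle$, and Condition (c) proves the claim.

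**Step 3: estimating the curve.** Write the difference $D=\widetilde F-F$ as $D(\mathbf x)=\int_0^L\psi\{\mathbf x(l),l\}dl$, and expand $\psi(x,l)=\sum_k\gamma_k(l)h_k(x)$. Then

$$
\|D\|^2=\sum_k\iint\gamma_k(l)\gamma_k(l')r(l-l')^k\,dl\,dl',\qquad \Psi_D=\sum_k\Big(\int\gamma_k\Big)h_k .
$$

Since $h_k'=\sqrt k\,h_{k-1}$,

$$
\sum_{k\ge\beta}\frac{k!}{(k-\beta)!}\Big(\int\gamma_k\Big)^2=\mathrm E_Z\Psi_D^{(\beta)}(Z)^2\le C .
$$

Use (S.10) for $k\le J^2$ and the last display for $k>J^2$. For large $N$, this gives

$$
\int_{-A}^A\Psi_D^2\le C\,\mathrm E_Z\Psi_D(Z)^2\le C\big(J^{2a}\|D\|^2+J^{-2\beta}\big).
$$

By (S.9), the estimator $\Psi_{\widetilde F}$ has risk at most $CJ^{-2\beta}$. ∎

### E.2 Proof of Proposition 1

All constants in this proof are independent of $L$.

**The ACE-DLNM.** The uniform average of a history has variance at most $2\tau/L$. The probability that any of the $N$ averages exceeds $A/2$ in absolute value is at most $2Ne^{-A^2L/(16\tau)}\le1/2$.

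Compare $f=0$ with a fixed non-zero smooth function supported in $(A/2,A)$ and satisfying $\|f\|_\beta\le B$. Outside the event just described, the two conditional laws of the counts coincide. The joint laws thus have total variation distance at most $1/2$. The two overall curves are a fixed positive distance apart modulo constants, so the two-point bound gives $\mathcal R_N(\mathcal F_{\rm ACE})\ge c$.

**The DRF-DLNM.** Put $\varrho=e^{-1/\tau}$. For every $k\ge1$, the matrices $(\varrho^{k|i-j|})$ have eigenvalues between $(1-\varrho)/(1+\varrho)$ and its reciprocal. For $k=1$, the counting argument of Web Appendix A.1 gives (b) on the daily lags, with $p\le CL$.

Approximate each of the $L$ response functions in sup-norm to accuracy $N^{-\beta/(2\beta+1)}$. This yields a net inside the class with radius at most $2LN^{-\beta/(2\beta+1)}$ and log-cardinality at most $CLN^{1/(2\beta+1)}$. By Lemma 3,

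$$
\mathrm E\|\widetilde F-F\|^2\le CL^2N^{-2\beta/(2\beta+1)}.
$$

Expand $D=\widetilde F-F$ as $\sum_{l=0}^{L-1}\sum_k\gamma_{kl}h_k\{\mathbf x(l)\}$. The eigenvalue bound and Cauchy–Schwarz give

$$
\|D\|^2=\sum_k\sum_{l,l'}\gamma_{kl}\gamma_{kl'}\varrho^{k|l-l'|}\ge\frac cL\sum_k\Big(\sum_l\gamma_{kl}\Big)^2=\frac cL\,\mathrm E_Z\Psi_D(Z)^2 .
$$

Here the term $k=0$ equals $(\sum_l\gamma_{0l})^2$ and needs no eigenvalue bound. The standard normal density is bounded below on $[-A,A]$, so $\Psi_{\widetilde F}$ has risk at most $CL^3N^{-2\beta/(2\beta+1)}$. ∎
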